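# The Regret of Adaptive Learning Targets: A One-Step Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot afford to learn an optimal action may pursue a cheaper target and revise it as data arrive. Arumugam and Van Roy bounded the expected discounted regret of an agent that does so by minimizing a rate-distortion loss in every period. Their proof runs two separate arguments over the whole horizon, one for the information gained and one for the distortion tolerated. We replace both with a single inequality about one period: a multiple of the square root of the minimal loss satisfies a Bellman inequality for regret. The proof needs no bound on cumulative information and no Cauchy–Schwarz inequality across time, and it uses the benchmark target only once. It recovers the theorem at full strength, lowers its constant from 2 to the golden ratio, and also covers a finite horizon.

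## 1. Introduction

Exploration costs reward, and the cost grows with the amount an agent sets out to learn. When the optimal action is hard to identify, it can pay to pursue a nearly optimal *target action* that requires less information about the environment (Russo and Van Roy, 2022). Arumugam and Van Roy (2021a) let the agent make this choice. Their algorithm, Blahut–Arimoto Satisficing Thompson Sampling (BLASTS), selects a new target in each period by minimizing information plus weighted squared regret. Their main theorem, Theorem 2 both there and here, shows that the agent competes with every benchmark target at once.

The original proof divides regret into two infinite sums. The first is the cost of learning the targets. It is handled by bounding the total information gained about all of them and applying Cauchy–Schwarz across time. The second is the sub-optimality of the targets themselves. It is handled by comparing each target with the benchmark, and then carrying the benchmark's loss back to the initial period as a supermartingale.

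Both sums end up bounded by the square root of a loss. This suggests a question: *can that square root pay for regret directly, one period at a time?*

We show that it can. The agent's current loss is the sum of what the next observation reveals and what remains afterwards. The first part pays for exploration. The second pays for the target's sub-optimality and for the entire future. Cauchy–Schwarz in the plane combines the two, and the result telescopes. Neither multi-period argument of the original is needed. We keep its one-period accounting, which we prove afresh, and the only inequality we use from information theory is that mutual information is non-negative.

Sections 2 and 3 fix the setting, Section 4 explains the idea, and Section 5 states the results. Appendix A discusses earlier work. Appendices B and C contain complete proofs.

## 2. Background

### 2.1 Information Theory

Let $X$ take finitely many values and let $Y$ be any random variable. The entropy of $X$ is $\mathbb H(X)=-\sum_x \mathbb P(X=x)\log \mathbb P(X=x)$. The conditional entropy $\mathbb H(X\mid Y)$ is the expected entropy of the distribution $\mathbb P(X\in\cdot\mid Y)$. Mutual information is

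$$\mathbb I(X;Y)=\mathbb I(Y;X)=\mathbb H(X)-\mathbb H(X\mid Y).$$

It is finite, and it is non-negative because entropy is concave.

### 2.2 Rate-Distortion Theory

A *channel* is a conditional distribution of an output given a source. Its *rate* is the mutual information between the two, and its *distortion* is the expectation of a given non-negative cost. Rate-distortion theory studies the trade-off between these quantities (Cover and Thomas, 2006). The algorithm of Blahut (1972) and Arimoto (1972) minimizes rate plus a multiple of distortion. We use this vocabulary but none of the theory's results.

## 3. Sequential Decision-Making & Adaptive Targets

### 3.1 Problem Formulation

We work in the model of Arumugam and Van Roy (2021a). The action set $\mathcal A$ and observation set $\mathcal O$ are finite, and the environment $\mathcal E$ is a random variable with an arbitrary prior. Given the history $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$, the agent draws an action $A_t$ independently of $\mathcal E$. It then sees $O_{t+1}$, drawn from a distribution determined by $(\mathcal E,A_t)$, and earns $r(A_t,O_{t+1})$.

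Let $\bar r(a)$ be the mean reward of action $a$ in environment $\mathcal E$. It is bounded because $\mathcal A$ and $\mathcal O$ are finite. Let $A_\star$ be a function of $\mathcal E$ that maximizes $\bar r$. Fix a discount factor $\gamma\in[0,1)$.

We write $\mathbb E_t$, $\mathbb H_t$ and $\mathbb I_t$ for expectation, entropy and mutual information under $\mathbb P(\cdot\mid H_t)$. These are functions of $H_t$, and statements about them refer to histories of positive probability.

### 3.2 Target Actions

A *target action* is an $\mathcal A$-valued random variable $\tilde A$ that is independent of every history given $\mathcal E$. It is described by its channel $p(a\mid e)=\mathbb P(\tilde A=a\mid\mathcal E=e)$. For $\beta>0$, its loss is

$$\mathcal L_\beta(\tilde A\mid H_t)=\mathbb I_t(\mathcal E;\tilde A)+\beta\,\mathbb E_t\big[(\bar r(A_\star)-\bar r(\tilde A))^2\big].$$

This depends only on the channel and on the posterior distribution of $\mathcal E$.

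As in the original theorem, the agent is BLASTS with exact posteriors and exact minimization. In period $t$ it does two things.

1. It selects a channel $p_t$, determined by $H_t$, that minimizes $\mathcal L_\beta(\cdot\mid H_t)$. We write $\tilde A_t$ for a draw from $p_t(\cdot\mid\mathcal E)$, made with fresh randomness and never shown to the agent.
2. It draws $A_t$ from $\mathbb P(\tilde A_t\in\cdot\mid H_t)$, independently of $(\mathcal E,\tilde A_t)$ given $H_t$.

In particular,

$$\mathbb P(\tilde A_t=a\mid\mathcal E,H_s)=p_t(a\mid\mathcal E)\qquad\text{for all } s\ge t. \tag{1}$$

The original theorem assumes that a constant $\Gamma>0$ bounds the information ratio of the sampling rule in step 2, for every history and every target action. We need this only for the targets the agent selects. Thus our standing assumption is that, for every $t$,

$$\big(\mathbb E_t[\bar r(\tilde A_t)-\bar r(A_t)]\big)^2\le\Gamma\,\mathbb I_t\big(\tilde A_t;(A_t,O_{t+1})\big). \tag{2}$$

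## 4. Approach

### 4.1 Notation

Define

$$\rho_t=\mathbb E_t[\bar r(A_\star)-\bar r(A_t)],\qquad V_t=\mathcal L_\beta(\tilde A_t\mid H_t),\qquad W_t=\mathbb E_t\big[\mathcal L_\beta(\tilde A_t\mid H_{t+1})\big].$$

Here $\rho_t$ is the expected regret in period $t$ and $V_t$ is the minimal loss. The quantity $W_t$ is the expected loss after the next observation, before the target is revised.

### 4.2 A Square-Root Potential

We look for a constant $C$ such that

$$\rho_t+\gamma\,\mathbb E_t\big[C\sqrt{V_{t+1}}\big]\le C\sqrt{V_t}. \tag{3}$$

This says that a budget of $C\sqrt{V_t}$ covers the present regret and the discounted budget for the next period. It therefore covers all discounted regret from period $t$ onward.

Exploration will cost a multiple of $\sqrt{V_t-W_t}$. The target's sub-optimality and the next budget will each cost a multiple of $\sqrt{W_t}$, so these two merge into one term. The vector $(\sqrt{V_t-W_t},\sqrt{W_t})$ has length $\sqrt{V_t}$ however much the agent learns, which is why the amount learned never has to be tracked.

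## 5. Regret Analysis

All of our results follow from one lemma.

**Lemma 1.** *For every $\beta>0$, $c\ge0$ and $t\ge0$,*

$$\rho_t+c\,\mathbb E_t\big[\sqrt{V_{t+1}}\big]\le\sqrt{\Gamma+(c+\beta^{-1/2})^2}\;\sqrt{V_t}.$$

Taking $c=\gamma C$ reduces (3) to an inequality between constants. This yields both discounted bounds of Arumugam and Van Roy (2021a). The first uses the optimal action as the benchmark.

**Theorem 1.** *Let $\beta=\frac{1-\gamma^2}{(1-\gamma)^2\Gamma}$. At every time $\tau\ge0$,*

$$\mathbb E_\tau\left[\sum_{t=\tau}^\infty\gamma^{t-\tau}\big(\bar r(A_\star)-\bar r(A_t)\big)\right]\le2\sqrt{\frac{\Gamma\,\mathbb I_\tau(\mathcal E;A_\star)}{1-\gamma^2}}.$$

This is the case $\tilde A=A_\star$ of their main theorem, which allows any benchmark.

**Theorem 2.** *Let $\beta=\frac{1-\gamma^2}{(1-\gamma)^2\Gamma}$. Fix any time $\tau\ge0$ and any target action $\tilde A$, and put $\epsilon=\sqrt{\mathbb E_\tau[(\bar r(A_\star)-\bar r(\tilde A))^2]}$. Then*

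$$\mathbb E_\tau\left[\sum_{t=\tau}^\infty\gamma^{t-\tau}\big(\bar r(A_\star)-\bar r(A_t)\big)\right]\le2\sqrt{\frac{\Gamma\,\mathbb I_\tau(\mathcal E;\tilde A)}{1-\gamma^2}}+\frac{2\epsilon}{1-\gamma}.$$

A smaller $C$ in the same proof sharpens the guarantee for the same agent.

**Corollary 1.** *In Theorems 1 and 2, each factor $2$ on the right-hand side may be replaced by $\varphi=(1+\sqrt5)/2$.*

Letting $c$ depend on the number of periods left gives the undiscounted bound.

**Theorem 3.** *Let $T\ge1$ be an integer and let $\beta=T/\Gamma$. With $\tau$, $\tilde A$ and $\epsilon$ as in Theorem 2,*

$$\mathbb E_\tau\left[\sum_{t=\tau}^{\tau+T-1}\big(\bar r(A_\star)-\bar r(A_t)\big)\right]\le2\sqrt{\Gamma T\,\mathbb I_\tau(\mathcal E;\tilde A)}+2T\epsilon.$$

## 6. Conclusion

The regret bound for BLASTS can be verified within a single period, using the square root of the agent's own objective as a potential. The benchmark target enters only to bound the initial value of that potential. The proof also shows how little is asked of later targets. After time $\tau$, the agent need only avoid switching to a target whose current loss exceeds that of the target it already holds, provided (2) continues to hold. We do not know whether the constant $\varphi$ is the best possible.

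## References

Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Transactions on Information Theory* 18(1), 14–20.

Arumugam, D., Ho, M. K., Goodman, N. D., and Van Roy, B. (2022). On rate-distortion theory in capacity-limited cognition & reinforcement learning. arXiv:2210.16877.

Arumugam, D., Ho, M. K., Goodman, N. D., and Van Roy, B. (2023). Bayesian reinforcement learning with limited cognitive load. arXiv:2305.03263.

Arumugam, D. and Van Roy, B. (2021a). Deciding what to learn: A rate-distortion approach. *ICML*. arXiv:2101.06197.

Arumugam, D. and Van Roy, B. (2021b). The value of information when deciding what to learn. *NeurIPS*. arXiv:2110.13973.

Arumugam, D. and Van Roy, B. (2022). Deciding what to model: Value-equivalent sampling for reinforcement learning. *NeurIPS*. arXiv:2206.02072.

Bellman, R. (1957). *Dynamic Programming*. Princeton University Press.

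Blahut, R. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory* 18(4), 460–473.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Foster, D. J., Rakhlin, A., and Sridharan, K. (2018). Online learning: Sufficient statistics and the Burkholder method. arXiv:1803.07617.

Qu, Y., Namkoong, H., and Zeevi, A. (2025). A broader view of Thompson sampling. arXiv:2510.07208.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and localize: From value to algorithms. arXiv:1204.0870.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17(68), 1–30.

Russo, D. and Van Roy, B. (2022). Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research* 47(4), 2815–2839. arXiv:1803.02855.

Xu, Y. (2026). Bellman-sufficient information complexity. arXiv:2606.11171.

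## Appendix A. Related Work

The information ratio is due to Russo and Van Roy (2016), as is the usual way of applying it: bound the total information gain, then use Cauchy–Schwarz across time. Russo and Van Roy (2022) carry that method over to discounted regret and a fixed satisficing target. With a fixed target, the expected sub-optimality of the target is the same in every period and needs no further argument.

The closest work is Arumugam and Van Roy (2021a), to whom the algorithm and Theorems 1–3 are due. Several one-period ingredients of our proof are also theirs: splitting regret at the target, bounding distortion by loss, and comparing each new target with its predecessor. Identity (4) below is their Lemma 1, which we derive from the definition of mutual information. Our contribution is to charge the distortion to the residual loss $W_t$ and to close the recursion with $\sqrt{V_t}$. This removes their cumulative-information corollaries, their Cauchy–Schwarz step across time, their comparison with the benchmark in every period, and their supermartingale argument for the benchmark's loss.

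Later work combines adaptive targets with information-directed sampling (Arumugam and Van Roy, 2021b) and extends them to episodic reinforcement learning (Arumugam and Van Roy, 2022). The latter imposes a hard distortion constraint in every episode, so distortion is controlled by construction, which is not the case in Theorem 2. Arumugam et al. (2022, 2023) survey this line of research. We know of no earlier proof of Theorem 2 other than the original.

Bounding a cumulative cost through a one-step inequality is a standard device of dynamic programming (Bellman, 1957). In online learning it appears as admissible relaxations (Rakhlin et al., 2012) and Burkholder functions (Foster et al., 2018). For Bayesian bandits, Qu et al. (2025) study a Bellman equation for cumulative squared regret. Xu (2026) develops Bellman recursions with logarithmic information potentials. We claim no novelty for the general device and use no result from these works.

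## Appendix B. Discounted Regret Analysis

**Proof of Lemma 1.** Fix $H_t$. Let $\Delta=\bar r(A_\star)-\bar r(\tilde A_t)$, and let $h(e)$ be the entropy of $p_t(\cdot\mid e)$. By (1) and the definition of mutual information,

$$\mathcal L_\beta(\tilde A_t\mid H_s)=\mathbb H_s(\tilde A_t)+\mathbb E_s\big[\beta\Delta^2-h(\mathcal E)\big]\qquad\text{for } s=t,\,t+1.$$

By the tower property, the last term cancels in $V_t-W_t$. This leaves

$$V_t-W_t=\mathbb H_t(\tilde A_t)-\mathbb E_t\big[\mathbb H_{t+1}(\tilde A_t)\big]=\mathbb I_t\big(\tilde A_t;(A_t,O_{t+1})\big)\ge0. \tag{4}$$

We have $W_t\ge\beta\,\mathbb E_t[\Delta^2]$, because mutual information is non-negative. We also have $W_t\ge\mathbb E_t[V_{t+1}]$, because $p_t$ is a candidate in the minimization at time $t+1$. Hence

$$
\begin{aligned}
\mathbb E_t[\bar r(\tilde A_t)-\bar r(A_t)]&\le\sqrt\Gamma\,\sqrt{V_t-W_t}&&\text{by (2) and (4)},\\
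\mathbb E_t[\bar r(A_\star)-\bar r(\tilde A_t)]&\le\beta^{-1/2}\sqrt{W_t}&&\text{by Jensen's inequality},\\
c\,\mathbb E_t\big[\sqrt{V_{t+1}}\big]&\le c\,\sqrt{W_t}&&\text{by Jensen's inequality}.
\end{aligned}
$$

Adding these and applying Cauchy–Schwarz in $\mathbb R^2$ gives

$$\rho_t+c\,\mathbb E_t\big[\sqrt{V_{t+1}}\big]\le\sqrt\Gamma\,\sqrt{V_t-W_t}+(c+\beta^{-1/2})\sqrt{W_t}\le\sqrt{\Gamma+(c+\beta^{-1/2})^2}\,\sqrt{V_t}.\qquad\blacksquare$$

**Proof of Theorems 1 and 2.** Put $C=2\sqrt{\Gamma/(1-\gamma^2)}$. Then $\Gamma=(1-\gamma^2)C^2/4$ and $\beta^{-1/2}=(1-\gamma)C/2$, so

$$\Gamma+(\gamma C+\beta^{-1/2})^2=\frac{(1-\gamma^2)+(1+\gamma)^2}{4}\,C^2=\frac{1+\gamma}{2}\,C^2\le C^2.$$

Lemma 1 with $c=\gamma C$ therefore gives (3), that is,

$$\rho_t\le C\sqrt{V_t}-\gamma\,\mathbb E_t\big[C\sqrt{V_{t+1}}\big].$$

Multiply by $\gamma^{t-\tau}$, apply $\mathbb E_\tau$, and sum over $\tau\le t\le N$. The right-hand side telescopes to at most $C\sqrt{V_\tau}$. The regret terms are non-negative, so we may let $N\to\infty$ by monotone convergence. Finally, $V_\tau\le\mathcal L_\beta(\tilde A\mid H_\tau)=\mathbb I_\tau(\mathcal E;\tilde A)+\beta\epsilon^2$ by minimality. Thus

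$$\mathbb E_\tau\left[\sum_{t=\tau}^\infty\gamma^{t-\tau}\big(\bar r(A_\star)-\bar r(A_t)\big)\right]\le C\sqrt{V_\tau}\le C\sqrt{\mathbb I_\tau(\mathcal E;\tilde A)}+C\sqrt\beta\,\epsilon. \tag{5}$$

Since $C\sqrt\beta=2/(1-\gamma)$, this is Theorem 2. For $\tilde A=A_\star$ we have $\epsilon=0$, which gives Theorem 1. $\blacksquare$

**Proof of Corollary 1.** The derivation of (5) applies to any $C\ge0$ with $\Gamma+(\gamma C+\beta^{-1/2})^2\le C^2$. Put $\sigma=\sqrt{\Gamma/(1-\gamma^2)}$, so that $\beta^{-1/2}=(1-\gamma)\sigma$, and take $C=\varphi\sigma$. Using $\varphi^2=\varphi+1$,

$$\Gamma+(\gamma C+\beta^{-1/2})^2=\sigma^2\big[1-\gamma^2+(1-\gamma+\gamma\varphi)^2\big]=\sigma^2\big[\varphi^2-(\varphi-1)(1-\gamma)^2\big]\le C^2.$$

Since $C\sqrt\beta=\varphi/(1-\gamma)$, the claim follows from (5). $\blacksquare$

## Appendix C. Undiscounted Regret Analysis

**Proof of Theorem 3.** For $n\ge0$, put $C_n=\sqrt{n\Gamma}+n\beta^{-1/2}$. For $n\ge1$,

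$$\Gamma+(C_{n-1}+\beta^{-1/2})^2=n\Gamma+2n\sqrt{(n-1)\Gamma/\beta}+n^2/\beta\le C_n^2.$$

Lemma 1 with $c=C_{n-1}$ gives $\rho_t+C_{n-1}\mathbb E_t[\sqrt{V_{t+1}}]\le C_n\sqrt{V_t}$. Since $C_0=0$, induction on $n$ shows that, for every $\tau$,

$$\mathbb E_\tau\left[\sum_{t=\tau}^{\tau+n-1}\big(\bar r(A_\star)-\bar r(A_t)\big)\right]\le C_n\sqrt{V_\tau}. \tag{6}$$

As before, $\sqrt{V_\tau}\le\sqrt{\mathbb I_\tau(\mathcal E;\tilde A)}+\sqrt\beta\,\epsilon$. For $\beta=T/\Gamma$ we have $C_T=2\sqrt{\Gamma T}$ and $C_T\sqrt\beta=2T$, so taking $n=T$ proves the theorem. $\blacksquare$

**Remark.** The undiscounted theorem of Arumugam and Van Roy (2021a) is printed with upper summation limit $\tau+T$, which gives $T+1$ terms, while its proof counts $T$ terms. Theorem 3 is the $T$-term statement. For $T+1$ terms, (6) gives the same bound multiplied by at most $1+1/T$. This indexing issue does not affect Theorems 1 and 2.
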